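\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\calE{\mathcal{E}}
\def\eps{\varepsilon}
\def\Rbar{\overline{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title[Least favorable correlations]{Least favorable correlations in Gaussian copula classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two classes have given marginals and share a Gaussian copula. We ask how large the choice of the correlation matrix can make the Bayes risk. In linear discriminant analysis and its semiparametric version, the answer is the risk of the best single feature, however many features there are. We show that this redundancy is exceptional. Suppose that, for each feature, the difference between the two normal score functions has one nondegenerate stationary point, as happens for logistic location shifts. For $d$ features drawn from a regular family of this kind, the worst-case Bayes risk is asymptotic to $\Lambda d^{-r/2}$ with $r\in\{1,2,3\}$. The exponent is decided by an ellipse fitting problem. Each feature determines a point in the plane. We have $r=1$ if these points agree up to sign, $r=2$ if they do not but lie on a possibly degenerate ellipse centered at the origin, and $r=3$ otherwise. We also determine the constant $\Lambda$. The worst case is taken over all nonsingular correlation matrices, with no condition on sparsity or eigenvalues.
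\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\subsection{Background}

Let $(X,Y)\in\RR^d\times\{0,1\}$ with $\PP(Y=1)=1/2$. Let $F_{i|y}$ be the distribution function of $X_i$ given $Y=y$, and assume that it has a continuous positive density on $\RR$. Put $\alpha_{i|y}=\Phi^{-1}\circ F_{i|y}$. In the Gaussian copula classification problem of Zhao and Wegkamp \cite{ZW}, there is one nonsingular correlation matrix $\Sigma$ such that
\[
(\alpha_{1|y}(X_1),\dots,\alpha_{d|y}(X_d))^T\sim N(0,\Sigma)\quad\text{given }Y=y,\qquad y\in\{0,1\}.
\]
Semiparametric linear discriminant analysis (SeLDA) \cite{LJ} is the special case in which every difference $\Delta\alpha_i=\alpha_{i|0}-\alpha_{i|1}$ is constant. Zhao and Wegkamp observed that SeLDA typically excludes even a location shift of a non-Gaussian law. They derived the log density ratio in the larger model and bounded the excess risk of a plug-in rule.

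Our subject is the benchmark from which that excess is measured, the Bayes risk $R(\Sigma)$. The marginals tell us how informative each feature is alone. \emph{How far can a common Gaussian copula make informative features redundant?} We fix the marginals and study
\[
\Rbar_d=\sup_\Sigma R(\Sigma),
\]
where the supremum is over all nonsingular $d\times d$ correlation matrices. This is the best bound on the Bayes risk that can be deduced from the marginals.

\subsection{Limitation of the existing results}

Under SeLDA the answer is elementary. If $\Delta\alpha_i\equiv\mu_i$, then $R(\Sigma)=\Phi(-\frac12(\mu^T\Sigma^{-1}\mu)^{1/2})$. The Cauchy--Schwarz inequality gives $\mu^T\Sigma^{-1}\mu\ge\max_i\mu_i^2$. For $t>\max_i\mu_i^2$, the matrix $\Sigma=\mu\mu^T/t+\operatorname{diag}(1-\mu_i^2/t)$ has $\mu^T\Sigma^{-1}\mu\le t$. Hence
\begin{equation}
\label{eq:selda}
\Rbar_d=\Phi\big(-\tfrac12\max_{i\le d}|\mu_i|\big).
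\end{equation}
In the worst case, all the features together are no better than the best one.

This saturation has been studied for Gaussian models of biomarker panels \cite{PZ} and of neural populations, where the responsible correlations are called information-limiting \cite{MB}. It is also known that the Fisher information carried by \emph{variances} can grow linearly in $d$ despite strong correlations \cite{AD,SS}. A local form of that mechanism drives our results. For non-Gaussian marginals, Huang and Ruppert \cite{HR} give sufficient conditions for the error of a Gaussian copula Bayes classifier to tend to zero. These works do not determine $\Rbar_d$ for non-Gaussian marginals outside SeLDA, and we know of no earlier result on its order.

\subsection{Proposed research}

The Bayes risk is unchanged if $X_i$ is replaced by $\alpha_{i|0}(X_i)$, and we make this replacement throughout. Define
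\[
T_i=\alpha_{i|1}\circ\alpha_{i|0}^{-1},\qquad h_i=\log T_i'.
\]
Up to a reflection of both axes, the graph of $T_i$ is the ROC curve of feature $i$ on the probit scale. With $T(x)=(T_1(x_1),\dots,T_d(x_d))^T$, the class distributions $P_0$ and $P_1$ have densities
\[
f^0(x)=\phi_\Sigma(x),\qquad f^1(x)=\phi_\Sigma(T(x))\prod_{i=1}^d e^{h_i(x_i)},
\]
and $R(\Sigma)=\frac12\int\min\{f^0,f^1\}$. The zeros of $h_i$ correspond to the stationary points of $\Delta\alpha_i$, and SeLDA is the case $h_i\equiv0$. Our first result locates the source of redundancy.

\begin{theorem}
\label{thm:limit}
\textup{(a)} For every $\Sigma$,
\begin{equation}
\label{eq:mid}
\int\sqrt{f^0(x)f^1(x)}\,\prod_{i=1}^d\cosh\big(h_i(x_i)/2\big)\,dx\le1.
\end{equation}
\textup{(b)} If $T_i=T_1$ for all $i$, then
\[
\lim_{d\to\infty}\Rbar_d=\frac12\int_{\{h_1=0\}}\min\{\phi(z),\phi(T_1(z))\}\,dz.
\]
\end{theorem}

\begin{proof}
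See Section~\ref{sec:pf1}.
\end{proof}

Thus, for identical marginals, the worst-case risk stays positive only if $h_1$ vanishes on a set of positive measure. At the other extreme, if $|h_i|\ge h_0>0$ everywhere for all $i$, then \eqref{eq:mid} gives $\Rbar_d\le\frac12\cosh(h_0/2)^{-d}$. Gaussian marginals with a fixed variance ratio different from one are an example.

Location shifts of the logistic law, and many other natural examples, lie between these extremes: each $h_i$ has an isolated zero. Our main result, Theorem~\ref{thm:main}, gives the exact first-order behavior of $\Rbar_d$ in this situation, allowing every feature to have its own curve $T_i$.

\subsection{Outline of the paper}

Section~\ref{sec:main} states the assumptions and the main result, and applies it to location shifts. Section~\ref{sec:lower} constructs the unfavorable correlation matrices, and Section~\ref{sec:upper} gives the steps of the matching upper bound. The proofs for these four sections occupy Sections~\ref{sec:pf1} to~\ref{sec:pf4}.

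\subsection{Conventions and notations}

We write $\phi$, $\phi_k$ and $\phi_\Sigma$ for the densities of $N(0,1)$, $N(0,I_k)$ and $N(0,\Sigma)$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\omega_k$ is the volume of the unit ball of $\RR^k$. Constants $C$ and $C_k$ may vary between occurrences and depend on neither $d$ nor $\Sigma$.

The \emph{overlap measure} $\nu$ has density $\min\{f^0,f^1\}$. Thus $\nu\le P_0$, $\nu\le P_1$ and $\nu(\RR^d)=2R(\Sigma)$. A set is \emph{negligible} if its $\nu$-measure is $O(d^{-2})$. We put $x^0=x$ and $x^1=T(x)$, so that $x^y\sim N(0,\Sigma)$ under $P_y$.

\section{Summary of results on the worst-case Bayes risk}
\label{sec:main}

\subsection{Collection of assumptions}

The first assumption gives each feature a stationary point near which its curve is smooth.

\begin{assumption}
\label{ass:local}
There is $M\ge1$ such that, for every $i$, the function $h_i$ has a zero $a_i$ with $|a_i|\le M$ and $|T_i(a_i)|\le M$. On $[a_i-1/M,a_i+1/M]$, the function $h_i$ is twice continuously differentiable with $|h_i'|\le M$ and $|h_i''|\le M$.
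\end{assumption}

We put
\[
b_i=T_i(a_i),\qquad c_i=h_i'(a_i)=T_i''(a_i).
\]
So $(a_i,b_i)$ is a point at which the graph of $T_i$ has slope one. On the interval in Assumption~\ref{ass:local} we have $|h_i|\le1$, and the first three derivatives of $T_i$ are bounded uniformly in $i$.

The second assumption makes the zero unique and simple. It allows $h_i$ to tend to zero in the tails at any polynomial or exponential rate.

\begin{assumption}
\label{ass:global}
There is a nonincreasing function $\chi:[0,\infty)\to(0,1]$, with $t^{-2}\log\chi(t)\to0$ as $t\to\infty$, such that
\[
|h_i(z)|\ge\chi(|z|)\min\{|z-a_i|,1\}\quad\text{for all $i$ and $z$}.
\]
\end{assumption}

In particular $\chi(M+1)\le|c_i|\le M$. The third assumption describes how features are added as $d$ grows.

\begin{assumption}
\label{ass:iid}
The triples $(a_i,b_i,c_i)$ are a realization of independent copies of a bounded random vector $(a,b,c)$ with $|c|$ bounded away from zero.
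\end{assumption}

The law of $(a,b,c)$ may be a point mass, discrete or continuous. The realization is held fixed when $\Rbar_d$ is computed, so $\Sigma$ may depend on all the curves.

\subsection{The rank and the constant}

For $A,B\in\RR^k$, let
\[
\calE(A,B)=\{(A^Te,B^Te):e\in\RR^k,\ |e|=1\}\subset\RR^2 .
\]
For $k=1$ this is a pair of opposite points. For $k=2$ it is an ellipse (the curve) or a segment, centered at the origin. For $k=3$ it can be an arbitrarily large disc.

\begin{definition}
The \emph{rank} $r\in\{1,2,3\}$ is the least $k\ge1$ for which there are $A,B\in\RR^k$ with $(a,b)\in\calE(A,B)$ almost surely. A \emph{frame} consists of vectors $A,B\in\RR^r$ and a random unit vector $e\in\RR^r$, jointly distributed with $(a,b,c)$, such that $a=A^Te$ and $b=B^Te$ almost surely.
\end{definition}

Frames exist, since we may take the lexicographically smallest admissible $e$. For every frame, $\EE[c^2ee^T]$ is positive definite; otherwise $e$ would lie in a proper subspace, contrary to the minimality of $r$. For $A,B\in\RR^k$, define
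\[
\Psi_k(A,B)=\int_{\RR^k}\int_{\RR^k}\min\{\phi_k(A)\phi_k(u),\,\phi_k(B)\phi_k(v)\}\,du\,dv,
\]
and let
\begin{equation}
\label{eq:Lambda}
\Lambda=\sup_{\text{frames}}\ \frac{\Psi_r(A,B)}{2\sqrt{\det\big(2\,\EE[c^2ee^T]\big)}} .
\end{equation}

\subsection{The main result, and discussion}

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:local}, \ref{ass:global} and~\ref{ass:iid} hold. Then $0<\Lambda<\infty$ and, for almost every realization of the triples,
\[
\lim_{d\to\infty}d^{\,r/2}\,\Rbar_d=\Lambda .
\]
\end{theorem}

The fastest of the three rates is a lower bound under much weaker conditions.

\begin{theorem}
\label{thm:floor}
For every sequence of curves satisfying Assumption~\ref{ass:local}, the quantity $\liminf_{d\to\infty}d^{3/2}\Rbar_d$ is at least a positive constant depending only on $M$.
\end{theorem}

\begin{proof}
See Sections~\ref{sec:pfmain} and~\ref{sec:pffloor} for the two theorems.
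\end{proof}

Theorem~\ref{thm:main} gives the rate $d^{-1/2}$ for one type of feature and, generically, $d^{-1}$ for two types. For three types in general position, the rate is $d^{-1}$ if the centered conic through the three points is an ellipse, and $d^{-3/2}$ if it is a hyperbola. For four or more types in general position, or when $(a,b)$ has a density, the rate is $d^{-3/2}$. Further diversity does not improve the exponent.

Here is an informal explanation. Suppose that the latent Gaussian vector consists of a few common factors and a very small residual. Given the factors, the two classes differ in the scale of the $i$th residual by the factor $e^{h_i}$. This difference is detectable however small the residual is. The classes can therefore be confused only when $\sum_ih_i(x_i)^2$ is bounded, that is, near the point $(a_i)_{i\le d}$. Both $(a_i)_{i\le d}$ and its image $(b_i)_{i\le d}$ must then be typical latent values. Since the latent coordinates have variance one, this requires $r$ factors. Each factor must fall in a window of width about $d^{-1/2}$. A related link between low-rank correlation matrices and ellipsoid fitting appears in factor analysis \cite{SCPW}.

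The effect cannot be read off the Kullback--Leibler divergence. Jensen's inequality under $P_0$, applied to \eqref{eq:mid}, gives
\[
\mathrm{KL}(P_0\|P_1)\ge2\sum_{i=1}^d\int\log\cosh(h_i(z)/2)\,\phi(z)\,dz .
\]
Under our assumptions this grows linearly in $d$, uniformly in $\Sigma$.

Appending features with $F_{i|0}=F_{i|1}$ does not change the worst-case risk. They can be ignored by the classifier, and they can be made independent of the rest. In sparse models such as those of \cite{ZW}, our results therefore apply with $d$ replaced by the number of features whose marginals differ.

We note two limits of scope. The matrices that approach the supremum are badly conditioned, and we make no claim about learning the Bayes rule from a sample. Also, for curves with several or degenerate stationary points we prove only Theorems~\ref{thm:limit} and~\ref{thm:floor}.

\subsection{Case study: location shifts}

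All three rates occur for location shifts, the example that motivated \cite{ZW}. Let $\alpha(t)=\Phi^{-1}(1/(1+e^{-t}))$ and
\begin{equation}
\label{eq:logistic}
F_{i|y}(t)=\Phi\big(\alpha(t-y\theta_i)+\kappa_i\big).
\end{equation}
The two classes differ by the shift $\theta_i$. The marginals are logistic if $\kappa_i=0$ and are skewed otherwise. Let $m(z)=\Phi(z)\Phi(-z)/\phi(z)$.

\begin{proposition}
\label{prop:logistic}
Let $(\theta_i,\kappa_i)$ be independent copies of a random vector $(\theta,\kappa)$ with compact support in $(0,\infty)\times\RR$. Then the marginals \eqref{eq:logistic} satisfy Assumptions~\ref{ass:local}--\ref{ass:iid}, with
\[
(a,b,c)=\big(\kappa+q,\ \kappa-q,\ -2m'(q)/m(q)\big),\qquad q=\alpha(\theta/2).
\]
Almost surely, the following hold.
\begin{enumerate}
\item If $\kappa=0$ and $\theta$ is constant, then $\Rbar_d\sim2\phi(q)/(c\sqrt{\pi d})$.
\item If $\kappa=0$ and $\theta$ is not constant, then $\Rbar_d\sim\Lambda d^{-1}$.
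\item If $\theta$ is constant and the support of $\kappa$ has at least three points, then $\Rbar_d\sim\Lambda d^{-3/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{sec:pflogistic}.
\end{proof}

For bounded shifts of a Gaussian law, by contrast, \eqref{eq:selda} shows that $\Rbar_d$ stays bounded away from zero.

\section{Detailed study of the lower bound}
\label{sec:lower}

Let $A,B\in\RR^k$, and let $e_1,e_2,\ldots\in\RR^k$ be unit vectors with $a_i=A^Te_i$ and $b_i=B^Te_i$. For large $d$, put
\[
\delta=d^{-2/3},\qquad\gamma=d^{-5/6},\qquad s_i=(1-\gamma^2c_i^2-\delta^2)^{1/2}.
\]
Let $W\in\RR^k$, $V\in\RR^{k\times k}$ and $\eps\in\RR^d$ have independent standard normal entries. Let $\Sigma_d$ be the covariance matrix of
\begin{equation}
\label{eq:construct}
Z_i=s_i\,e_i^TW+\gamma c_i\,e_i^TVe_i+\delta\eps_i,\qquad i\le d.
\end{equation}
It is a nonsingular correlation matrix. The weak factors $V$ absorb the curvature of the $T_i$, which would otherwise separate the two classes.

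\begin{proposition}
\label{prop:lower}
Suppose that Assumption~\ref{ass:local} holds. Along any sequence of dimensions on which $d^{-1}\sum_{i\le d}c_i^2e_ie_i^T\to H$, we have
\[
\liminf d^{\,k/2}R(\Sigma_d)\ge\frac{\Psi_k(A,B)}{2\sqrt{\det(2H)}},
\]
where the right side is $+\infty$ if $H$ is singular.
\end{proposition}

\begin{proof}
See Section~\ref{sec:pf3}.
\end{proof}

\section{Detailed study of the upper bound}
\label{sec:upper}

\subsection{Outline}

Assumptions~\ref{ass:local}--\ref{ass:iid} are in force in this section. We first show that the overlap measure concentrates near the stationary points. We then show that every matrix with large Bayes risk has exactly $r$ dominant eigenvalues. Finally we bound the overlap of such a matrix with the sharp constant. The four statements are proved in Section~\ref{sec:pf4}.

\subsection{Localization of the overlap}

Let $p^0=(a_1,\dots,a_d)^T$ and $p^1=(b_1,\dots,b_d)^T$.

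\begin{lemma}
\label{lem:local}
There is a sequence $\rho=\rho_d$ with $1\le\rho\le d^{o(1)}$ such that, for every $\Sigma$ and outside a negligible set,
\begin{equation}
\label{eq:local}
|x^y-p^y|\le\rho,\qquad\sum_{i=1}^d\big|h_i(x_i)-c_i(x_i^y-p_i^y)\big|\le\rho^2,\qquad y\in\{0,1\}.
\end{equation}
\end{lemma}

\subsection{Structure of matrices with large Bayes risk}

The next lemma is a quantitative form of the minimality of $r$. The polynomial factor is needed because, for instance, three collinear points can be approximated by very long ellipses.

\begin{lemma}
\label{lem:fit}
Almost surely, there are $\beta>0$ and $N<\infty$ such that the following holds for all large $d$. For every $k\ge r$, all $A,B,u_1,\dots,u_d\in\RR^k$ with $|u_i|\le1$, and every orthogonal projection $\Pi$ of rank $r-1$,
\[
\sum_{i=1}^d\Big[(a_i-A^Tu_i)^2+(b_i-B^Tu_i)^2+1-|\Pi u_i|^2\Big]\ge\frac{\beta d}{(1+|A|+|B|)^N}.
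\]
\end{lemma}

Fix a realization for which Lemma~\ref{lem:fit} holds. Consider matrices $\Sigma=\Sigma_d$, along a sequence of dimensions, such that
\begin{equation}
\label{eq:large}
R(\Sigma)\ge d^{-r/2}/\log d .
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Write $\Sigma=FF^T$, where the columns of $F$ are orthogonal eigenvectors of lengths $\sqrt{\lambda_1},\dots,\sqrt{\lambda_d}$. The rows of $F$ are unit vectors. Let $E$ consist of the first $r$ columns of $F$, let $e_i^T$ be the $i$th row of $E$, and put
\[
A^y=(E^TE)^{-1}E^Tp^y\in\RR^r,\qquad G=\sum_{i=1}^dc_i^2e_ie_i^T .
\]

\begin{lemma}
\label{lem:structure}
Under \eqref{eq:large}, for large $d$ and $y\in\{0,1\}$,
\begin{gather}
\label{eq:approx}
|A^y|^2\le8\log d,\qquad|p^y-EA^y|^2\le d^{o(1)},\qquad\sum_{i=1}^d(1-|e_i|^2)\le d^{o(1)},\\
\label{eq:eig}
\lambda_r\ge\tfrac12\beta d\,(1+|A^0|+|A^1|)^{-N}\ge d^{1-o(1)} .
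\end{gather}
\end{lemma}

Since $E^TE=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, the least eigenvalue of $G$ is at least $\lambda_r/C$.

\subsection{The sharp bound on the overlap}

For a random vector $U\in\RR^r$, define
\begin{align*}
\Psi(A,B;U)={}&\omega_r\,\phi_r(A)\,\EE\big(|U|^2+|A|^2-|B|^2\big)_+^{r/2}\\
&+\omega_r\,\phi_r(B)\,\EE\big(|U|^2+|B|^2-|A|^2\big)_+^{r/2}.
\end{align*}
If $U\sim N(0,I_r)$, then $\Psi(A,B;U)=\Psi_r(A,B)$. To see this, split the double integral defining $\Psi_r$ according to the sign of $|A|^2+|u|^2-|B|^2-|v|^2$.

\begin{proposition}
\label{prop:upper}
Under \eqref{eq:large}, there are random vectors $U_d$ that converge in distribution to $N(0,I_r)$, satisfy $\sup_d\EE|U_d|^k<\infty$ for every $k$, and are such that
\[
2R(\Sigma)\le(1+o(1))\frac{\Psi(A^0,A^1;U_d)}{\sqrt{\det(2G)}}+o(d^{-r/2}).
\]
\end{proposition}

The difficulty here is that the remaining $d-r$ eigenvalues of $\Sigma$ may be arbitrarily small, so a Taylor expansion of $T$ inside $\phi_\Sigma$ is not available. The proof instead uses the chi-square statistics of the Cholesky innovations, whose law does not depend on $\Sigma$.

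\section{Proofs for Section~\ref{sec:intro}}
\label{sec:pf1}

\subsection{Proof of Theorem~\ref{thm:limit}(a)}

We use the midpoint change of variables from the transport proof of the Pr\'ekopa--Leindler inequality; see \cite{Gardner}. The density $\phi_\Sigma$ is log-concave, and $e^{h_i/2}\cosh(h_i/2)=(1+T_i')/2$. Hence the integrand in \eqref{eq:mid} is at most
\[
\phi_\Sigma\Big(\frac{x+T(x)}2\Big)\prod_{i=1}^d\frac{1+T_i'(x_i)}2 .
\]
This integrates to one, because $x\mapsto(x+T(x))/2$ is a diffeomorphism of $\RR^d$. \qed

Since $\min\{f^0,f^1\}\le\sqrt{f^0f^1}$, Markov's inequality now gives
\begin{equation}
\label{eq:markov}
\nu\Big\{\sum_{i=1}^d\log\cosh(h_i(x_i)/2)>t\Big\}\le e^{-t},\qquad t>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:limit}(b)}

Fix $\eta>0$. By \eqref{eq:markov} with $t=\sqrt d$, outside a set of $\nu$-measure $e^{-\sqrt d}$ at most $\sqrt d/\log\cosh(\eta/2)$ indices satisfy $|h_1(x_i)|>\eta$. Therefore
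\[
2R(\Sigma)\le\frac1d\sum_{i=1}^d\nu\{|h_1(x_i)|\le\eta\}+e^{-\sqrt d}+\frac1{\sqrt d\,\log\cosh(\eta/2)} .
\]
Each marginal density of $\nu$ is at most $\min\{\phi(z),\phi(T_1(z))T_1'(z)\}$. Taking the supremum over $\Sigma$, letting $d\to\infty$ and then letting $\eta\to0$ gives the upper bound.

For the lower bound, fix $d$ and $\delta\in(0,1)$, and put $s=\sqrt{1-\delta^2}$. Let $\Sigma$ be the covariance matrix of $Z_1=\eps_1$ and $Z_i=s\eps_1+\delta\eps_i$ for $i\ge2$, with independent standard normal $\eps_i$. Conditioning on the first coordinate gives
\[
2R(\Sigma)=\int\EE\min\big\{\phi(z),\ \phi(T_1(z))T_1'(z)e^{\ell(z)}\big\}\,dz,
\]
where
\[
\ell(z)=\sum_{i=2}^d\Big[h_1(sz+\delta\eps_i)+\frac{\eps_i^2}2-\frac{(T_1(sz+\delta\eps_i)-sT_1(z))^2}{2\delta^2}\Big].
\]
If $h_1(z)=0$, then $\ell(z)\to0$ as $\delta\to0$. By Fatou's lemma, $\Rbar_d$ is at least the stated limit for every $d$. \qed

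\section{Proofs for Section~\ref{sec:main}}
\label{sec:pf2}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:pfmain}

Fix a frame. Given the triples, draw the $e_i$ independently from the conditional laws of $e$ given $(a,b,c)=(a_i,b_i,c_i)$. By the strong law of large numbers and Fubini's theorem, almost every sequence of triples admits unit vectors $e_i$ as in Section~\ref{sec:lower} with $d^{-1}\sum_{i\le d}c_i^2e_ie_i^T\to\EE[c^2ee^T]$. Apply Proposition~\ref{prop:lower} to countably many frames approaching the supremum \eqref{eq:Lambda}. Almost surely,
\[
\liminf d^{\,r/2}\Rbar_d\ge\Lambda>0 .
\]

Now fix a realization for which this bound and Lemma~\ref{lem:fit} hold, and for which the empirical law of the triples converges weakly to the law of $(a,b,c)$. Let $\Lambda^*=\limsup d^{\,r/2}\Rbar_d\in(0,\infty]$. Choose matrices along a subsequence with $d^{\,r/2}R(\Sigma_d)\to\Lambda^*$. They eventually satisfy \eqref{eq:large}, so Proposition~\ref{prop:upper} gives
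\begin{equation}
\label{eq:final}
d^{\,r/2}R(\Sigma_d)\le(1+o(1))\frac{\Psi(A^0,A^1;U_d)}{2\sqrt{\det(2G/d)}}+o(1).
\end{equation}

Put $t=\max\{|A^0|,|A^1|\}$. We claim that $\Psi(A^0,A^1;U_d)\le C_k(1+t)^{-k}$ for every $k$. Consider the summand containing $\phi_r(A^y)$. If $|A^y|^2\ge t^2/2$, it is at most $C(1+t)^re^{-t^2/4}$. Otherwise it is at most $C\,\EE[|U_d|^r;\,|U_d|^2\ge t^2/2]$, and the moment bounds prove the claim.

By \eqref{eq:eig}, $\det(2G/d)^{-1/2}\le C(1+t)^{rN/2}$. Hence the right side of \eqref{eq:final} is bounded, and $\Lambda\le\Lambda^*<\infty$. Moreover $t$ is bounded along our subsequence, since otherwise \eqref{eq:final} would give $\Lambda^*=0$.

Pass to a further subsequence on which $A^0\to A$, $A^1\to B$, and the empirical law of the bounded vectors $(a_i,b_i,c_i,e_i)$, $i\le d$, converges weakly. Call the limit the law of $(a,b,c,e)$. By \eqref{eq:approx}, almost surely $|e|=1$, $a=A^Te$ and $b=B^Te$. The limit is therefore a frame, and $G/d\to\EE[c^2ee^T]$. Convergence in distribution and uniform integrability give $\Psi(A^0,A^1;U_d)\to\Psi_r(A,B)$. Now \eqref{eq:final} yields $\Lambda^*\le\Lambda$. \qed

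\subsection{Proof of Theorem~\ref{thm:floor}}
\label{sec:pffloor}

Take $A=(2M,0,0)^T$, $B=(0,2M,0)^T$ and
\[
e_i=\frac1{2M}\Big(a_i,\ b_i,\ \sqrt{4M^2-a_i^2-b_i^2}\Big)^T .
\]
Every sequence of dimensions has a subsequence on which $d^{-1}\sum_{i\le d}c_i^2e_ie_i^T$ converges, and the limit has norm at most $M^2$. Proposition~\ref{prop:lower} gives the lower bound $\frac12(2M^2)^{-3/2}\Psi_3(A,B)$. \qed

\subsection{Proof of Proposition~\ref{prop:logistic}}
\label{sec:pflogistic}

The function $m$ is even, and $g=m'$ satisfies
\[
g(z)=zm(z)+1-2\Phi(z),\qquad g''(z)=2g(z)+zg'(z)+2z\phi(z).
\]
We have $g(0)=0$, and the expansion of Mills' ratio gives $g(z)\sim-z^{-2}$ as $z\to\infty$. If $g$ were nonnegative somewhere on $(0,\infty)$, it would have a nonnegative maximum at some $z>0$. There $g'(z)=0$, so $g''(z)>0$, which is impossible. Hence $m'<0$ on $(0,\infty)$.

The function $\alpha$ is odd and satisfies $\alpha'=m\circ\alpha$. Dropping the index $i$, at $z=\alpha(t)+\kappa$ we have $T(z)=\alpha(t-\theta)+\kappa$ and
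\[
h(z)=\log m(\alpha(t-\theta))-\log m(\alpha(t))=-\int_{t-\theta}^tm'(\alpha(s))\,ds .
\]
So $h$ vanishes only at $t=\theta/2$. Differentiation gives the stated triple, with $c>0$.

Since $\alpha'$ is bounded, the integral shows that $|h(z)|\sim\theta z^{-2}$ as $|z|\to\infty$, uniformly over the support of $(\theta,\kappa)$. The function $h(z)/(z-a)$ extends to a continuous and nowhere vanishing function of $(z,\theta,\kappa)$. Compactness now gives the assumptions, with $\chi(t)=1/(C(1+t^2))$.

In case (1), $r=1$ and $\Psi_1(q,-q)=4\phi(q)\sqrt{2/\pi}$, so $\Lambda=2\phi(q)/(c\sqrt\pi)$. In case (2), the points $(q,-q)$ lie on a centered segment and do not agree up to sign, so $r=2$. In case (3), the support of $(a,b)$ has at least three points on the line $a-b=2q$, which misses the origin. An ellipse or a centered segment meets this line at most twice, so $r=3$. \qed

\section{Proofs for Section~\ref{sec:lower}}
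\label{sec:pf3}

\subsection{Proof of Proposition~\ref{prop:lower}}

Under $P_y$, the vector $x^y$ has the representation \eqref{eq:construct}. We parametrize the factors by $(w,v)\in\RR^k\times\RR^{k\times k}$, setting
\begin{align*}
W&=A+w/\sqrt d,&V&=v&&\text{in class }0,\\
W&=B+w/\sqrt d,&V&=v+ww^T/(2d\gamma)&&\text{in class }1.
\end{align*}
Both changes of variables have Jacobian $d^{-k/2}$. Write $d^{-k/2}\pi_y(w,v)$ for the density of $(w,v)$ in class $y$. Since $d\gamma\to\infty$, we have pointwise
\[
\pi_0(w,v)\to\phi_k(A)\phi_{k^2}(v),\qquad\pi_1(w,v)\to\phi_k(B)\phi_{k^2}(v).
\]

Put $z_i=e_i^Tw/\sqrt d$. Given $(w,v)$, the coordinates of $x^y$ in class $y$ are independent $N(\mu_i^y,\delta^2)$ variables, where
\[
\mu_i^0=s_i(a_i+z_i)+\gamma c_ie_i^Tve_i,\qquad\mu_i^1=\mu_i^0+s_i(b_i-a_i)+c_iz_i^2/2 .
\]
At $x_i=\mu_i^0+\delta\eps_i$, the conditional log density ratio of class $1$ to class $0$ is
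\[
\ell=\sum_{i=1}^d\Big[h_i(x_i)+\frac{\eps_i^2-\tilde\eps_i^{\,2}}2\Big],\qquad\tilde\eps_i=\frac{T_i(x_i)-\mu_i^1}\delta .
\]
The minimum of two integrals is at least the integral of the minimum. Hence
\begin{equation}
\label{eq:reveal}
2d^{\,k/2}R(\Sigma_d)\ge\iint\EE\min\{\pi_0(w,v),\,\pi_1(w,v)e^\ell\}\,dw\,dv .
\end{equation}

We now fix $(w,v)$ and find the limit law of $\ell$. The error terms below are uniform in $i$. We have $1-s_i=O(\delta^2)$ and $\mu_i^0-a_i=z_i+O(\gamma)$. Taylor expansion at $a_i$ gives
\[
T_i(\mu_i^0)=\mu_i^0+b_i-a_i+c_iz_i^2/2+O(\gamma d^{-1/2}+d^{-3/2})=\mu_i^1+O(\delta^2),
\]
because $\gamma d^{-1/2}=\delta^2$. Similarly, $t_i=T_i'(\mu_i^0)-1$ satisfies $t_i=c_iz_i+O(\gamma)$. It follows that
\[
\max_i|t_i|=O(d^{-1/2}),\qquad\sum_it_i^2\to w^THw .
\]

The event $\max_i|\eps_i|\le\log d$ has probability tending to one. On it, for large $d$, every $x_i$ lies within $1/M$ of $a_i$, and expansion at $\mu_i^0$ gives
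\begin{align*}
h_i(x_i)&=\log(1+t_i)+\delta h_i'(\mu_i^0)\eps_i+O(\delta^2\eps_i^2),\\
\tilde\eps_i&=(1+t_i)\eps_i+D_i,\qquad
D_i=\frac{T_i(\mu_i^0)-\mu_i^1}\delta+\frac\delta2T_i''(\mu_i^0)\eps_i^2+O(\delta^2|\eps_i|^3).
\end{align*}
The first term of $D_i$ is deterministic and $O(\delta)$. Thus $\sum_iD_i^2=O_P(d\delta^2)$. Since $\eps_i$ and $\eps_i^3$ are centered, both $\sum_i(1+t_i)\eps_iD_i$ and $\sum_i[h_i(x_i)-\log(1+t_i)]$ are $O_P(\delta\sqrt d+d\delta^2)$. As $d\delta^2=d^{-1/3}$, we obtain
\begin{align*}
\ell&=\sum_i\big[\log(1+t_i)-(t_i+t_i^2/2)\eps_i^2\big]+o_P(1)\\
&=-\sum_it_i(\eps_i^2-1)-\sum_it_i^2+o_P(1).
\end{align*}
By the central limit theorem, $\ell$ converges in distribution to $N(-\sigma^2/2,\sigma^2)$ with $\sigma^2=2w^THw$. This is also the law of $\log[\phi_k(u+(2H)^{1/2}w)/\phi_k(u)]$ for $u\sim N(0,I_k)$.

Bounded convergence for the expectation in \eqref{eq:reveal}, followed by Fatou's lemma and integration over $v$, gives
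\[
\liminf2d^{\,k/2}R(\Sigma_d)\ge\iint\min\big\{\phi_k(A)\phi_k(u),\,\phi_k(B)\phi_k(u+(2H)^{1/2}w)\big\}\,du\,dw .
\]
If $H$ is nonsingular, the right side equals $\Psi_k(A,B)/\sqrt{\det(2H)}$. Otherwise it is infinite, because the integrand is positive and invariant under translations of $w$ along the kernel of $H$. \qed

\section{Proofs for Section~\ref{sec:upper}}
\label{sec:pf4}

\subsection{Proof of Lemma~\ref{lem:local}}

We use $\nu\le P_y$, the Gaussian tail bound, \eqref{eq:markov} with $t=2\log d$, and the inequality $\log\cosh(s/2)\ge\min\{s^2,|s|\}/10$. They show that, outside a negligible set,
\[
\max_{i,y}|x_i^y|\le3\sqrt{\log d},\qquad\sum_i\min\{h_i(x_i)^2,|h_i(x_i)|\}\le20\log d .
\]
Assumption~\ref{ass:global} then gives
\begin{equation}
\label{eq:trunc}
\sum_i\min\{(x_i-a_i)^2,1\}\le\frac{20\log d}{\chi(3\sqrt{\log d})^2}=d^{o(1)} .
\end{equation}

If $|x_i-a_i|\le1/M$, Taylor expansion bounds both $(x_i^y-p_i^y)^2$ and $|h_i(x_i)-c_i(x_i^y-p_i^y)|$ by $C(x_i-a_i)^2$. By \eqref{eq:trunc}, these indices contribute at most $d^{o(1)}$ to either sum.

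Also by \eqref{eq:trunc}, the number $n$ of remaining indices is at most $d^{o(1)}$. Each of them has $|x_i^y-p_i^y|\le C\sqrt{\log d}$, and their values $|h_i(x_i)|$ sum to at most $n+20\log d$. Their contribution is again at most $d^{o(1)}$. None of these bounds depends on $\Sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

For $r=1$ we have $\Pi=0$ and the claim is trivial. Let $r\ge2$, and let $K$ be the support of $(a,b)$. Call four points of $K$ an \emph{obstruction} if they lie in no set $\calE(A,B)$ with $A,B\in\RR^{r-1}$.

We first show that four independent copies of $(a,b)$ form an obstruction with positive probability. For $q=(q_1,q_2)^T$, let $\iota(q)=(1,q_1^2,q_1q_2,q_2^2)$. Choose four points of $K$, not necessarily distinct, whose images span the linear span of $\iota(K)$. Any four points of $K$ close enough to them have the same property, so this property has positive probability.

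Each of the conditions
\[
qq^T=q_0q_0^T,\qquad q^TQq=1,\qquad(n^Tq)^2=0
\]
is a system of homogeneous linear equations in $\iota(q)$. For fixed $q_0$, positive definite $Q$ and $n\ne0$, they describe an opposite pair, a centered ellipse and a line through the origin. If four spanning points satisfy one of them, then so does all of $K$. Since $K$ is bounded and $r$ is minimal, four spanning points form an obstruction.

For an obstruction $(a_j,b_j)_{j\le4}$ and $t\ge1$, let
\[
\psi(t)=\min\sum_{j=1}^4\big[(a_j-A^Tv_j)^2+(b_j-B^Tv_j)^2+1-|v_j|^2\big],
\]
where $A,B,v_j\in\RR^{r-1}$ range over $|A|,|B|\le t$ and $|v_j|\le1$. The function $\psi$ is nonincreasing, positive by compactness, and semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded in absolute value by a power of its argument \cite[Section~2.6]{BCR}. Applied to $1/\psi$, this gives an integer $n_0$ with $\psi(t)\ge t^{-n_0}/n_0$ for all $t\ge1$.

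Some fixed $n_0$ therefore works with positive probability. By the strong law of large numbers, it works for a positive limiting fraction of the disjoint quadruples of consecutive indices. Almost surely, for some $\beta'>0$ and all large $d$,
\begin{equation}
\label{eq:fit0}
\sum_{i=1}^d\big[(a_i-A^Tv_i)^2+(b_i-B^Tv_i)^2+1-|v_i|^2\big]\ge\beta'd\,t^{-n_0}
\end{equation}
simultaneously for all $t\ge1$ and all $A,B,v_i\in\RR^{r-1}$ with $|A|,|B|\le t$ and $|v_i|\le1$.

Finally, take $A,B,u_i,\Pi$ as in the lemma, and put $t=1+|A|+|B|$. Apply \eqref{eq:fit0} to $\Pi A$, $\Pi B$ and $v_i=\Pi u_i$. We have
\[
(a_i-A^T\Pi u_i)^2\le2(a_i-A^Tu_i)^2+2|A|^2(1-|\Pi u_i|^2),
\]
and likewise for $b_i$. So the left side of \eqref{eq:fit0} is at most $2t^2$ times the sum in the lemma. Take $\beta=\beta'/2$ and $N=n_0+2$. \qed

\subsection{Proof of Lemma~\ref{lem:structure}}

Let $Z\sim N(0,\Sigma)$ and $t_y=(p^y)^T(\Sigma+\rho^2I_d)^{-1}p^y$. By Lemma~\ref{lem:local} and \eqref{eq:large}, for large $d$,
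\begin{align*}
\frac{d^{-r/2}}{\log d}\le\PP(|Z-p^y|\le\rho)&\le e^{1/2}\,\EE e^{-|Z-p^y|^2/(2\rho^2)}\\
&=e^{1/2}\det(I_d+\Sigma/\rho^2)^{-1/2}e^{-t_y/2}.
\end{align*}
Consequently
\begin{equation}
\label{eq:det}
\det(I_d+\Sigma/\rho^2)\le d^{\,r+o(1)},\qquad t_y\le4\log d .
\end{equation}

The vector $\hat A^y=F^T(\Sigma+\rho^2I_d)^{-1}p^y\in\RR^d$ satisfies
\[
|\hat A^y|^2+\rho^{-2}|p^y-F\hat A^y|^2=t_y .
\]
Apply Lemma~\ref{lem:fit} to $\hat A^0$, $\hat A^1$, the rows $u_i$ of $F$, and the projection $\Pi$ onto the first $r-1$ coordinates. Since $\sum_i(1-|\Pi u_i|^2)=\sum_{j\ge r}\lambda_j$, we get $\sum_{j\ge r}\lambda_j\ge d^{1-o(1)}$. On the other hand,
\[
\sum_{j\ge r}\lambda_j\le\max\{\lambda_r,\rho^2\}\sum_j\min\{\lambda_j/\rho^2,1\}\le2\max\{\lambda_r,\rho^2\}\log\det(I_d+\Sigma/\rho^2).
\]
By \eqref{eq:det}, this forces $\lambda_r\ge d^{1-o(1)}$.

Let $\tau=\sum_{j>r}\lambda_j=\sum_i(1-|e_i|^2)$. The determinant in \eqref{eq:det} is at least $(\lambda_r/\rho^2)^r(1+\tau/\rho^2)$, so $\tau\le d^{o(1)}$. Expand $p^y$ in the eigenbasis of $\Sigma$. Using $\lambda_j\ge\rho^2$ for $j\le r$ and $\lambda_j\le\tau$ for $j>r$, we find
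\[
|A^y|^2\le2t_y,\qquad|p^y-EA^y|^2\le(\tau+\rho^2)t_y .
\]
This proves \eqref{eq:approx}. A second application of Lemma~\ref{lem:fit}, now to $A^0$, $A^1$ and the $e_i$, gives
\[
\lambda_r+d^{o(1)}\ge\beta d\,(1+|A^0|+|A^1|)^{-N}.
\]
The right side is at least $d^{1-o(1)}$ by \eqref{eq:approx}, and \eqref{eq:eig} follows. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

\subsubsection{The chi-square statistics}

Let $g_i$ be a point of the grid $d^{-1/10}\mathbb Z^r$ nearest to $c_ie_i$. The $g_i$ are bounded and take at most $Cd^{3/10}$ distinct values. Relabel the coordinates so that equal values form consecutive blocks. Put
\[
\hat G=\sum_ig_ig_i^T,\qquad J=\sqrt2\,\hat G^{-1/2}\sum_ic_ig_ie_i^T .
\]
Both $\hat G$ and $\sum_ic_ig_ie_i^T$ differ from $G$ by $O(d^{9/10})$ in norm, while the least eigenvalue of $G$ is at least $d^{1-o(1)}$. Hence
\begin{equation}
\label{eq:J}
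\|\hat G^{-1/2}\|\le d^{-1/2+o(1)},\qquad|\det J|=(1+o(1))\sqrt{\det(2G)}\ge d^{\,r/2-o(1)} .
\end{equation}

Let $\Sigma=LL^T$ with $L$ lower triangular. For $y\in\{0,1\}$, define the following functions of $x$:
\[
\eps^y=L^{-1}x^y,\qquad U^y=\frac1{\sqrt2}\,\hat G^{-1/2}\sum_ig_i\big((\eps_i^y)^2-1\big).
\]
Under $P_y$, the vector $\eps^y$ is standard normal. So the law of $U^y$ under $P_y$ does not depend on $y$, and we let $U_d$ have this law. It is a sum of independent centered terms with total covariance $I_r$, and $\max_i|\hat G^{-1/2}g_i|\to0$. Lyapunov's theorem gives $U_d\to N(0,I_r)$ in distribution, and Rosenthal's inequality gives the moment bounds.

\subsubsection{The relation between $U^0$ and $U^1$}

Because $L$ is triangular, the log density ratio of $P_1$ to $P_0$ for the first $n$ coordinates is
\[
\ell_n=\sum_{i\le n}\Big[h_i(x_i)+\frac{(\eps_i^0)^2-(\eps_i^1)^2}2\Big],\qquad\ell_0=0 .
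\]
Markov's inequality gives $P_0(\ell_n>t)\le e^{-t}$ and $P_1(\ell_n<-t)\le e^{-t}$. Thus $\max_n|\ell_n|\le3\log d$ outside a negligible set. By definition,
\[
U^1-U^0=\sqrt2\,\hat G^{-1/2}\sum_ig_i\big[h_i(x_i)-(\ell_i-\ell_{i-1})\big].
\]
The increments of $\ell$ telescope on each block, so $|\sum_ig_i(\ell_i-\ell_{i-1})|\le Cd^{3/10}\log d$. Combine this with \eqref{eq:local} and \eqref{eq:J}. For large $d$, outside a negligible set and for both values of $y$,
\begin{equation}
\label{eq:shift}
\Big|U^1-U^0-\sqrt2\,\hat G^{-1/2}\sum_ic_ig_i(x_i^y-p_i^y)\Big|\le d^{-1/6}.
\end{equation}

\subsubsection{Separation of the leading factors}

Fix $y$ and work under $P_y$. Write
\[
x^y=EW+\xi,\qquad W=(E^TE)^{-1}E^Tx^y .
\]
Then $W\sim N(0,I_r)$ is independent of $\xi$. The last term inside the norm in \eqref{eq:shift} equals $JW+\zeta$, where $\zeta$ is a function of $\xi$. Where \eqref{eq:local} holds, $|W-A^y|\le\rho/\sqrt{\lambda_r}\le d^{-1/3}$.

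We next show that $U^y$ is almost a function of $\xi$. We have $\eps^y=DW+\eta$, where $D=L^{-1}E$ has orthonormal columns and $\eta=L^{-1}\xi\sim N(0,I_d-DD^T)$. Let $\tilde U$ be defined as $U^y$, with $\eta$ in place of $\eps^y$. Then
\[
U^y-\tilde U=\frac1{\sqrt2}\,\hat G^{-1/2}\Big[\sum_ig_i(DW)_i^2+2\sum_ig_i(DW)_i\,\eta_i\Big].
\]
The first sum has norm at most $C|W|^2$. Given $W$, each coordinate of the second is centered Gaussian with variance at most $C|W|^2$. By \eqref{eq:J},
\begin{equation}
\label{eq:Lk}
\|U^y-\tilde U\|_{L^k(P_y)}\le C_kd^{-1/2+o(1)}\quad\text{for every }k .
\end{equation}
Markov's inequality with $k=7$ shows that $|U^y-\tilde U|\le d^{-1/6}$ outside a negligible set.

\subsubsection{Integration over the leading factors}

Let $\Delta_y=|A^y|^2-|A^{1-y}|^2$ and
\[
S_y=\big\{x:|U^{1-y}|^2\le|U^y|^2+\Delta_y\big\}.
\]
The sets $S_0$ and $S_1$ cover $\RR^d$. On $S_y$, outside a negligible set, the preceding two steps give
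\begin{equation}
\label{eq:window}
|W-A^y|\le d^{-1/3},\qquad\big|\tilde U+(-1)^y(JW+\zeta)\big|\le\varrho,
\end{equation}
where
\[
\varrho=\big((|\tilde U|+d^{-1/6})^2+\Delta_y\big)_+^{1/2}+2d^{-1/6}.
\]

Given $\xi$, the second condition in \eqref{eq:window} confines $W$ to an ellipsoid of volume $\omega_r\varrho^r/|\det J|$. Under the first condition, the density of $W$ is at most $(1+o(1))\phi_r(A^y)$, because $|A^y|^2\le8\log d$. Since $\nu\le P_y$,
\begin{equation}
\label{eq:Sy}
\nu(S_y)\le(1+o(1))\frac{\omega_r\,\phi_r(A^y)\,\EE\varrho^r}{|\det J|}+O(d^{-2}).
\end{equation}

The inequality $|s_+^{1/2}-t_+^{1/2}|\le|s-t|^{1/2}$, together with \eqref{eq:Lk} and the moment bounds, shows that $\varrho-(|U^y|^2+\Delta_y)_+^{1/2}$ is $O(d^{-1/12})$ in $L^r(P_y)$. As $|\Delta_y|\le8\log d$, it follows that
\[
\EE\varrho^r\le\EE\big(|U_d|^2+\Delta_y\big)_+^{r/2}+d^{-1/12+o(1)} .
\]
By \eqref{eq:J}, the last term contributes $o(d^{-r/2})$ to \eqref{eq:Sy}. So does the term $O(d^{-2})$, because $r\le3$. Adding \eqref{eq:Sy} for $y=0$ and $y=1$ completes the proof. \qed

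\end{document}
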